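# The Exact Limits of Black-Box Candidate Cleaning in Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training labels are often available only as sets of candidates. Partial-label learning (PLL) fits a classifier to such sets, and several recent extensions aim to improve an arbitrary PLL method by cleaning its training data. This article determines what such an extension can guarantee.

Suppose that each incorrect label is a candidate with probability at most $\gamma$. Suppose also that the base method has accuracy $a$ whenever incorrect labels occur with probability at most $\gamma_0$ and the correct label is missing with probability at most $\alpha_0$. We give the best attainable error level $\alpha^*$ in closed form. Our algorithm approaches it with prediction sets of $L=\lfloor 1/a\rfloor$ labels and uses no ground truth. No extension with subexponentially many calls to the base method does better, even with unlimited data and sets of any size that is negligible against the number of classes. The level $\alpha^*$ is zero exactly when $1/\gamma\ge L+(1-\alpha_0)/\gamma_0$.

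As consequences, weak and strong polynomial-time learnability are equivalent in PLL, and there are settings in which pruning candidates removes all error while no extension without pruning removes any.

## 1 Introduction

Captions, audio recordings, and crowd annotations often narrow the class of an instance down to a few options without identifying it. Partial-label learning (PLL; Cour et al., 2011; Liu and Dietterich, 2014) models this situation. Every training instance comes with a candidate set, and one unknown member of that set is correct.

Since no PLL method is best on all datasets, recent work designs extensions that can be attached to any of them (Xu et al., 2023; He et al., 2024). Fuchs and Kalinke (2025) alternate between training a base method and pruning the candidate sets with conformal prediction. They establish a coverage guarantee for base methods that are already risk consistent, and leave open whether the resulting sets are minimal. In their experiments, three of six base methods benefit significantly.

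This raises the question behind all such extensions. *Given an imperfect PLL method and no ground truth, how much of its error can an extension remove, how small can valid prediction sets be, and does pruning contribute?*

This article answers all three parts in the worst case over base methods with a given guarantee. An extension may prune, reweight, pseudo-label, invent examples, and build ensembles, all adaptively. We compute the best error level over this whole class. In the notation of the abstract, the error can be made arbitrarily small if and only if

$$
\frac1\gamma\;\ge\;L+\frac{1-\alpha_0}{\gamma_0}. \tag{1}
$$

Each label of the prediction set thus costs one unit of inverse ambiguity.

Our **contributions** are the following.

- *Algorithm.* We give an extension that approaches an explicit error level $\alpha^*$ with sets of $L$ labels. For fixed $L$, it runs in polynomial time.
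- *Optimality.* We show that no extension improves on $\alpha^*$, even if all candidate sets are pairs, and that vanishing error requires $L$ labels. We also determine the best level without pruning.
- *Weak and strong learnability.* We deduce a PLL counterpart of the theorem of Schapire (1990): under the small-ambiguity-degree condition, accuracy slightly above one half can be boosted to accuracy near one.

**Structure of the paper.** Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 presents our results and algorithm, and Section 5 gives numerical examples. Appendix A contains the proofs, which use the auxiliary and external results in Appendices B and C.

## 2 Notations

Let $\mathcal X=\mathbb R^d$ be the feature space and $\mathcal Y=[k]=\{1,\dots,k\}$ the set of classes. We write $\Delta$ for the probability simplex in $\mathbb R^k$ and $z_+=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. All maps are assumed measurable.

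An instance $X$, its correct label $Y$, and its candidate set $S\subseteq\mathcal Y$ have joint distribution $\mathbb P$, with marginals $\mathbb P_{XY}$ and $\mathbb P_{XS}$. We call $\mathbb P$ *$(\gamma,\alpha)$-admissible* if, for $\mathbb P_{XY}$-almost every $(x,y)$ and all $j\ne y$,

$$
\mathbb P(j\in S\mid x,y)\le\gamma\qquad\text{and}\qquad \mathbb P(y\notin S\mid x,y)\le\alpha. \tag{2}
$$

The dataset $\mathcal D=\{(x_i,s_i):i\in[n]\}$ is drawn i.i.d. from $\mathbb P_{XS}$, where $\mathbb P$ is $(\gamma,0)$-admissible and $\gamma\in(0,1)$. This is the small-ambiguity-degree condition. The candidate generation is otherwise unknown and may depend on the instance. We let $\ell\le k$ be an upper bound on $|S|$.

A probabilistic classifier is a map $f:\mathcal X\to\Delta$, and its accuracy is $\mathbb E[f_Y(X)]$. For a deterministic classifier, this is the usual accuracy. A set predictor $C:\mathcal X\to2^{\mathcal Y}$ is *valid at error level $\alpha$* if $\mathbb P(Y\notin C(X))\le\alpha$. As in conformal prediction, the probability is taken over the training procedure and an independent test point. A valid predictor cleans a new candidate set $S$ to $S\cap C(X)$, losing the correct label with probability at most $\alpha$.

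## 3 Existing Work

Section 3.1 covers PLL, Section 3.2 set-valued prediction, and Section 3.3 boosting.

### 3.1 Partial-Label Learning (PLL)

Cour et al. (2011) introduce the ambiguity degree, and Liu and Dietterich (2014) show that empirical risk minimization succeeds when it is below one. Lv et al. (2020) and Feng et al. (2020) derive consistent objectives for deep models. These results concern the minimizer of a specific risk.

Xu et al. (2023) remove candidates during training and analyze this under conditions on the level sets of the class posterior. He et al. (2024) prune by neighborhood voting, and Tang and Zhang (2017) use a boosting-style ensemble. To our knowledge, no earlier work determines the improvement that can be guaranteed for an arbitrary PLL method.

### 3.2 Set-Valued Predictions

Sadinle et al. (2019) characterize the smallest valid sets when the class posterior is known. With partial labels, Javanmardi et al. (2023) obtain validity by calibrating on the least plausible candidate. Cauchois et al. (2024) calibrate sets to intersect the candidates, and Fuchs and Kalinke (2025) calibrate on pseudo-labels. We ask which error levels and set sizes are reachable when the base method may be retrained in any way.

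### 3.3 Boosting

With full supervision, accuracy above one half can be boosted to accuracy near one (Schapire, 1990; Freund, 1995). Accuracy above $1/(L+1)$ yields lists of $L$ labels (Brukhim et al., 2023). Bressan et al. (2025, 2026) treat more general guarantees. Hanneke et al. (2026) use boosting in a setting where an instance has several correct answers, whereas in PLL all candidates but one are wrong.

For binary labels with noise, Kalai and Servedio (2005) and Diakonikolas et al. (2021) show that black-box boosting can stall near the noise rate. These are the closest predecessors of our work. We borrow their idea of pairing a random target with an uncooperative base learner that memorizes frequent instances. Their barrier comes from flipped labels. In PLL, the observed label information is never false, and the obstacle is that concentrating on errors increases the ambiguity.

## 4 PLL with Optimal Black-Box Cleaning

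Section 4.1 defines base learners and extensions, and Section 4.2 states our results. Section 4.3 presents the algorithm, Section 4.4 its cost, and Section 4.5 its relation to conformal cleaning.

### 4.1 Base Learners and Extensions

As usual in boosting, the base method must keep its accuracy when the data are reweighted. It only has to do so within its tolerance for ambiguity and for lost labels.

**Definition 4.1 (Base learner).** An *$(a,\gamma_0,\alpha_0)$-learner* for $\mathbb P$ with sample size $m$ is a randomized map $A$ from $(\mathcal X\times2^{\mathcal Y})^m$ to probabilistic classifiers with the following property. Let $\mathbb P'$ be $(\gamma_0,\alpha_0)$-admissible with $\mathbb P'_{XY}\ll\mathbb P_{XY}$, and let $f$ be the output of $A$ on $m$ i.i.d. draws from $\mathbb P'_{XS}$. Then the expected accuracy of $f$ under $\mathbb P'_{XY}$ is at least $a$.

For example, let $Y=h^*(X)$ for some $h^*$ in a finite class. Every classifier $h$ satisfies $\mathbb P'(h(X)\notin S)\ge(1-\gamma_0)\mathbb P'(h(X)\ne Y)$, while $\mathbb P'(h^*(X)\notin S)\le\alpha_0$. Minimizing the number of examples with $h(x)\notin s$ therefore gives accuracy at least $1-\alpha_0/(1-\gamma_0)-o(1)$ as $m\to\infty$.

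**Definition 4.2 (Extension).** An *extension* is a randomized procedure that knows all numerical parameters, receives $\mathcal D$ and a test instance $x$, and returns a set $C(x)$. It may call $A$ adaptively on arbitrary lists of $m$ examples, and it sees the returned classifiers in full. It has no other access to $A$ or $\mathbb P$. It is *non-pruning* if every example it submits has the form $(x_i,s)$ with $(x_i,s_i)\in\mathcal D$ and $s\supseteq s_i$.

Throughout, we assume for an integer $1\le L<k$ that

$$
\frac1{L+1}<a<\frac1L,\qquad \gamma\le\bar\gamma<1,\qquad\text{where }\ \bar\gamma:=\frac{\gamma_0}{1-\alpha_0}. \tag{3}
$$

Deleting each candidate with probability $\alpha_0$ turns a $(\bar\gamma,0)$-admissible distribution into a $(\gamma_0,\alpha_0)$-admissible one. Hence $\gamma\le\bar\gamma$ ensures that the base learner can be applied to the data. The condition $\bar\gamma<1$ says that the correct label remains the most frequent candidate.

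### 4.2 The Optimal Error Level

For integers $i,r\ge1$, define

$$
q_i=\min\{1,i\gamma\}-\min\{1,(i-1)\gamma\},\qquad D_r=\sum_{i=1}^r q_{i+1}-\Big(1-\frac\gamma{\bar\gamma}\Big). \tag{4}
$$

Note that $\sum_{i\le r}q_i=\min\{1,r\gamma\}$ and $\sum_{i\le r}q_{i+1}=\min\{1-\gamma,r\gamma\}$. If $D_r>0$, let

$$
\zeta_r=\frac{(1-r\gamma)_+}{D_r},\qquad H_r=\sum_{i=1}^r\sqrt{q_i+\zeta_rq_{i+1}}.
$$

We define $\alpha^*=\alpha^*(a,\gamma,\bar\gamma)\in[0,1)$ by

$$
\boxed{\ \frac{\alpha^*}{1-\alpha^*}=\max_{r\in[L]\,:\,D_r>0}\ \frac{1-ra}{a\,H_r^2}\ } \tag{5}
$$

where an empty maximum is zero.

Our algorithm rests on a rule that turns a *forecast* $p\in\Delta$ of the base learner's output into a prediction set and a weight for each candidate set. Relabel the classes so that $p_1\ge\dots\ge p_k$, breaking ties by index, and put $e_i=p_i-a$. For $v\ge0$, let $b_i(v)=1-v/e_i$ if $e_i>v$, and $b_i(v)=0$ otherwise. Set

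$$
v_p=\min\Big\{v\ge0:\ \sum_i q_{i+1}b_i(v)\le1-\frac\gamma{\bar\gamma}\Big\},\qquad b_i=b_i(v_p),\qquad u_p=1-\sum_iq_ib_i. \tag{6}
$$

The minimum exists because the sum is continuous in $v$ and vanishes at $v=(e_1)_+$. At most $L$ of the $b_i$ are nonzero. Let $C_p$ consist of the $L$ labels with the largest forecasts, and define

$$
w_p(s)=\lambda_p\Big(1-\max_{j\in s}b_j\Big),\qquad \lambda_p=\frac1{v_p+u_p(a-p_{L+1})},\qquad \Lambda=\frac{L+1}{(1-\bar\gamma)\big(a-\frac1{L+1}\big)}. \tag{7}
$$

The rule lowers the weight of candidate sets that contain a confidently forecast label, as far as the base learner's tolerance allows.

**Lemma 4.3.** *Let $p\in\Delta$ and $y\in\mathcal Y$. Let $S\sim Q$ contain $y$ almost surely and each other label with probability at most $\gamma$. Then $0\le w_p\le\lambda_p\le\Lambda$, and*

*(i) $\mathbb E_Q[w_p(S)\mathbf 1\{j\in S\}]\le\bar\gamma\,\mathbb E_Q[w_p(S)]$ for all $j\ne y$,*

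*(ii) $\mathbf 1\{y\notin C_p\}\le\alpha^*+(a-p_y)\,\mathbb E_Q[w_p(S)]$.*

By (i), the reweighted data have ambiguity degree at most $\bar\gamma$. By (ii), if the sets $C_p$ have an error level above $\alpha^*$, the forecast has accuracy below $a$ on the reweighted data. The base learner must then outperform the forecast. Section 4.3 constructs forecasts that cannot be outperformed on average, which gives our first main result.

**Theorem 4.4 (Achievability).** *Let $\mathbb P$ be $(\gamma,0)$-admissible, let $A$ be an $(a,\gamma_0,\alpha_0)$-learner for $\mathbb P$ with sample size $m$, and let $n$ be a multiple of $R\in\mathbb N$. Algorithm 1 calls $A$ at most $R$ times and returns sets of $L$ labels with*

$$
\mathbb P(Y\notin C(X))\le\alpha^*+\Lambda\Big(\frac{mR}{n}+\frac{3(2\ell+2)^{L/2}}{\sqrt R}\Big). \tag{8}
$$

The bound contains no unknown constants and does not require $A$ to be consistent. For $a>1/2$, the output is an ordinary classifier. Our second main result shows that the error level and the set size are optimal.

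**Theorem 4.5 (Optimality).** *Let $k\ge L+2+1/\gamma$ and $\varepsilon>0$. There are $c,m_0>0$, depending only on $a,\gamma,\gamma_0,\alpha_0,k,\varepsilon$, with the following property. Take any $m\ge m_0$, any $n$, and any extension that makes at most $e^{cm}$ calls. For each statement below, there are a $(\gamma,0)$-admissible $\mathbb P$ with deterministic labels and $|S|\le2$, and an $(a,\gamma_0,\alpha_0)$-learner for $\mathbb P$ with sample size $m$, for which the statement holds.*

*(i) $\mathbb P(Y\notin C(X))\ge\alpha^*-\dfrac{\mathbb E|C(X)|}{k-L}-\varepsilon$.*

*(ii) $\mathbb P(Y\notin C(X))\ge1-\dfrac{\mathbb E|C(X)|}{L}-\varepsilon$.*

*(iii) If $\gamma_0\ge\gamma$ and the extension is non-pruning, then (i) holds with $\alpha^*(a,\gamma,\gamma_0)$ in place of $\alpha^*(a,\gamma,\bar\gamma)$.*

By (i), improving on $\alpha^*$ by a fixed amount requires sets that contain a constant fraction of all classes. Part (ii) is the familiar obstruction from supervised list boosting. It shows that $L$ labels are needed as the error level tends to zero. Part (iii) is also tight, because Algorithm 1 is non-pruning when run with $\alpha_0=0$.

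**Corollary 4.6 (Threshold and value of pruning).** *We have $\alpha^*=0$ if and only if (1) holds. If $\gamma_0=\gamma$, the optimal level of non-pruning extensions is $\alpha^*(a,\gamma,\gamma)=1-a$, whereas the optimal level of general extensions is zero if and only if $\alpha_0\ge L\gamma$.*

Pruning can therefore make the difference between no improvement and vanishing error. Its exact worst-case value is to replace $\gamma_0$ by $\gamma_0/(1-\alpha_0)$. In particular, it adds nothing when the base learner tolerates no lost labels.

**Corollary 4.7 (Weak and strong learnability).** *Let $\mathcal H$ be a class of deterministic classifiers. Suppose that, given $\gamma_0<1$, an algorithm is a $(\frac12+\xi,\gamma_0,0)$-learner for every distribution labeled by a member of $\mathcal H$. Suppose that $1/\xi$ and its training and prediction times are polynomial in $1/(1-\gamma_0)$. Then, under any ambiguity degree $\gamma<1$, the class can be learned to expected error $\varepsilon\in(0,1)$ in time polynomial in $k$, $1/\varepsilon$, and $1/(1-\gamma)$.*

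**Remark 4.8.** The barrier in Theorem 4.5 (i) is caused by dependence among the incorrect candidates. Suppose that they are independent given $(X,Y)$, with unknown instance-dependent probabilities of at most $\gamma$. Run Algorithm 1 with $v_p=0$, $u_p=(1-\gamma)^L$, and $\Lambda=(1-\gamma)^{-L}(a-\frac1{L+1})^{-1}$. Then (8) holds with $\alpha^*$ replaced by zero.

### 4.3 Proposed Algorithm

A supervised booster knows which examples it misclassifies. In PLL, an error becomes visible only with an unknown probability, which depends on the instance and changes with the prediction. We avoid estimating this probability. Instead, each instance runs its own forecaster of the base learner's next output, and this forecaster is accurate simultaneously for all possible labels and candidate sets.

For $p\in\Delta$, define a vector $\psi(p)$, indexed by the sets $J\subseteq\mathcal Y$ with $|J|\le L$, through

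$$
\psi_\emptyset(p)=\lambda_p,\qquad\psi_J(p)=\lambda_p\min_{j\in J}b_j\quad(J\ne\emptyset).
$$

It has at most $2^L$ nonzero entries, so $\|\psi(p)\|\le B:=2^{L/2}\Lambda$.

Fix $x\in\mathcal X$. Let $f^t$ be the classifier trained in round $t$, let $\Pi$ be the Euclidean projection onto $\Delta$, and start from the zero matrix $M_0$. In round $t$, let $p^{t,1}$ be uniform, and compute

$$
p^{t,i+1}=\Pi\Big(p^{t,i}+\frac{M_{t-1}\psi(p^{t,i})}{B^2R}\Big),\qquad i=1,\dots,R-1, \tag{9}
$$

$$
M_t=M_{t-1}+\frac1R\sum_{i=1}^R\big(f^t(x)-p^{t,i}\big)\psi(p^{t,i})^\top. \tag{10}
$$

The forecasts $p^{t,i}=p^{t,i}(x)$ depend only on $f^1(x),\dots,f^{t-1}(x)$. They can thus be computed for any instance before $f^t$ is trained.

> **Algorithm 1: Forecast-Based Candidate Cleaning**
>
> **Input:** dataset $\mathcal D$; base learner $A$; parameters $a,\gamma,\gamma_0,\alpha_0,m$; number of rounds $R$.
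>
> **Output:** set predictor $C$ with $|C(x)|=L$.
>
> 1. Split $\mathcal D$ into blocks $\mathcal D_1,\dots,\mathcal D_R$ of equal size.
> 2. For $t=1,\dots,R$:
>    - *Forecast.* For $(x,s)\in\mathcal D_t$, compute $W_t(x,s)=\frac1R\sum_{i=1}^Rw_{p^{t,i}(x)}(s)$.
>    - *Reweight.* Keep each example independently with probability $W_t(x,s)/\Lambda$.
>    - *Prune.* Delete each candidate of each kept example independently with probability $\alpha_0$. Examples whose sets become empty are retained.
>    - *Train.* Let $f^t$ be the output of $A$ on the first $m$ kept examples. If fewer than $m$ were kept, let $f^t$ be uniform.
> 3. Draw $(t,i)$ uniformly from $[R]^2$ and return $C(x)=C_{p^{t,i}(x)}$.

**Lemma 4.9.** *For every sequence $f^1(x),\dots,f^R(x)\in\Delta$, every $y\in\mathcal Y$, and every nonempty $s\subseteq\mathcal Y$ with $|s|\le\ell$,*

$$
\frac1{R^2}\sum_{t,i=1}^Rw_{p^{t,i}}(s)\big(f^t_y(x)-p^{t,i}_y\big)\le\frac{3\Lambda(2\ell+2)^{L/2}}{\sqrt R}.
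$$

The general tools here are known. Rejection sampling in boosting goes back to Schapire (1990) and Freund (1995), and per-instance games to Schapire (2001). The forecaster is an instance of approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005). The inner loop (9) solves an expected variational inequality (Zhang et al., 2025). The new ingredients are the rule (6)–(7), its combination with per-instance forecasts of the base learner, and the matching lower bound.

### 4.4 Runtime Complexity

Computing $v_p$ requires sorting $p$ and solving a piecewise-linear equation. Since $\psi(p)$ is sparse, all forecasts for one instance take $\mathcal O(R^2k(2^L+\log k))$ arithmetic operations and at most $R$ classifier evaluations. By (8), the level $\alpha^*+\varepsilon$ is reached with

$$
R=\big\lceil 36\Lambda^2(2\ell+2)^L/\varepsilon^2\big\rceil,\qquad n=R\,\lceil2\Lambda m/\varepsilon\rceil. \tag{11}
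$$

For fixed $L$, all costs are polynomial. Given $m$ and $\ell$, neither $R$ nor $n$ depends on $k$ or $d$. We have not optimized the exponents.

### 4.5 Placement regarding Related Work

Fuchs and Kalinke (2025) call $C$ valid for PLL if $\mathbb P(S\cap C(X)=\emptyset)\le\alpha$. For sets of $L$ labels, a union bound gives

$$
(1-L\gamma)\,\mathbb P(Y\notin C(X))\le\mathbb P(S\cap C(X)=\emptyset)\le\mathbb P(Y\notin C(X)).
$$

Under (1), we have $L\gamma<1$, so the error of our output can be checked up to a constant factor on partially labeled validation data.

Their algorithm modifies the examples whose candidate sets meet the prediction set. Under (1), ours has $v_p=0$ and trains only on examples whose candidate sets miss every label forecast above $a$. Conditioning on such a miss can raise the ambiguity degree to $\gamma/(1-L\gamma)$. Condition (1) says precisely that this does not exceed $\bar\gamma$.

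Our pruning step is blind, and Theorem 4.5 shows that confidence-based pruning cannot improve the worst case. This is compatible with empirical gains for particular base methods. It also does not decide whether the specific sets of Fuchs and Kalinke are minimal for a given distribution. Our guarantee rests on Definition 4.1 rather than on exchangeability alone, and our lower bound refers to the per-instance tolerance in (2).

## 5 Examples

If $(L+1)\gamma\le1$, then $q_i=\gamma$ for $i\le L+1$, and (5) simplifies to

$$
\frac{\alpha^*}{1-\alpha^*}=\frac{\bar\gamma}{\gamma}\,\max_{r\in[L]}\frac{1-ra}{a\,r^2}\Big(r+\frac1{\bar\gamma}-\frac1\gamma\Big)_+.
$$

Table 1 evaluates this formula. A modest increase in tolerance takes the optimal error from that of the base learner to zero.

*Table 1: Optimal error level $\alpha^*$ in percent for $\gamma=0.2$.*

| $\bar\gamma$ | 0.20 | 0.22 | 0.24 | 0.25 | 0.30 | 1/3 |
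|---|---|---|---|---|---|---|
| $a=0.7$ ($L=1$) | 30.0 | 20.5 | 7.9 | 0 | 0 | 0 |
| $a=0.4$ ($L=2$) | 60.0 | 47.4 | 23.1 | 13.5 | 5.9 | 0 |

For instance, take $a=0.7$ and $\gamma=\gamma_0=\alpha_0=0.2$. Non-pruning extensions are confined to the first column and remain at 30% error. With pruning, $\bar\gamma=0.25$, and the error can be made arbitrarily small.

## A Proofs

Sections A.1 and A.2 prove the two lemmas, Sections A.3 and A.4 the two theorems, and Section A.5 the remaining statements.

### A.1 Proof of Lemma 4.3

We proceed in four steps.

**Step 1: Bounds on the weights.** For $\theta\in[0,1)$, let $N(\theta)=\#\{j:b_j>\theta\}\le L$. The $b_i$ are nonincreasing, so $i\le N(\theta)$ if and only if $b_i>\theta$. The partial sums given after (4) therefore yield

$$
\int_0^1(1-\gamma N(\theta))_+\,d\theta=1-\sum_iq_ib_i=u_p, \tag{12}
$$

$$
\int_0^1(1-\gamma-\gamma N(\theta))_+\,d\theta=1-\gamma-\sum_iq_{i+1}b_i\overset{(6)}{\ge}\frac{\gamma(1-\bar\gamma)}{\bar\gamma}. \tag{13}
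$$

The integral in (12) dominates that in (13), so $u_p\ge\max\{1-L\gamma,\gamma(1-\bar\gamma)\}$. Using the first term if $\gamma\le1/(L+1)$ and the second otherwise, we get $u_p\ge(1-\bar\gamma)/(L+1)$. Since $p_{L+1}\le1/(L+1)$, it follows that $0\le w_p\le\lambda_p\le\Lambda$.

**Step 2: Part (i).** If $b_y=1$, then $w_p(S)=0$ almost surely and the claim holds. Otherwise, let

$$
\tilde b_j=\frac{(b_j-b_y)_+}{1-b_y},\qquad \tilde w(s)=1-\max_{j\in s}\tilde b_j=\int_0^1\mathbf 1\{\tilde b_j\le\theta\text{ for all }j\in s\}\,d\theta.
$$

Then $w_p(s)=\lambda_p(1-b_y)\tilde w(s)$ whenever $y\in s$. Moreover, $\tilde b_y=0$ and $\tilde b_j\le b_j$, so $\{j:\tilde b_j>\theta\}$ consists of at most $N(\theta)$ incorrect labels. A union bound, together with (12) and (13), gives for $j\ne y$

$$
\mathbb E_Q[\tilde w(S)]\ge u_p,\qquad \mathbb E_Q[\tilde w(S)\mathbf 1\{j\notin S\}]\ge\frac{\gamma(1-\bar\gamma)}{\bar\gamma}. \tag{14}
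$$

Since $\mathbb E_Q[\tilde w(S)\mathbf 1\{j\in S\}]\le\gamma$, we obtain

$$
(1-\bar\gamma)\,\mathbb E_Q[\tilde w(S)\mathbf 1\{j\in S\}]\le\bar\gamma\,\mathbb E_Q[\tilde w(S)\mathbf 1\{j\notin S\}].
$$

Rearranging and multiplying by $\lambda_p(1-b_y)$ proves (i).

**Step 3: Part (ii) with $\alpha_p:=\lambda_pv_p$ in place of $\alpha^*$.** There are three cases.

- If $p_y>a$, then $y\in C_p$. As $y\in S$, we have $(p_y-a)w_p(S)\le\lambda_pe_y(1-b_y)\le\lambda_pv_p$. The right-hand side is therefore nonnegative.
- If $p_y\le a$ and $y\in C_p$, both terms on the right-hand side are nonnegative.
- If $y\notin C_p$, then $p_y\le p_{L+1}<a$ and $b_y=0$. By (14), the right-hand side is at least $\lambda_pv_p+\lambda_pu_p(a-p_{L+1})=1$.

**Step 4: $\alpha_p\le\alpha^*$.** This is clear if $v_p=0$, so let $v_p>0$. Then $v_p\le e_1$, and $r=\#\{i:e_i\ge v_p\}$ lies in $[L]$. We have $b_i=1-v_p/e_i$ for $i\le r$ and $b_i=0$ for $i>r$. By continuity and minimality, the constraint in (6) holds with equality, that is,

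$$
D_r=v_p\sum_{i\le r}\frac{q_{i+1}}{e_i}. \tag{15}
$$

In particular, $D_r>0$, because $q_2=\min\{\gamma,1-\gamma\}>0$. Now

$$
\frac{u_p}{v_p}\overset{(a)}{=}\frac{(1-r\gamma)_+}{v_p}+\sum_{i\le r}\frac{q_i}{e_i}\overset{(b)}{=}\sum_{i\le r}\frac{q_i+\zeta_rq_{i+1}}{e_i}\overset{(c)}{\ge}\frac{H_r^2}{\sum_{i\le r}e_i},
$$

where (a) is the definition of $u_p$, (b) uses $(1-r\gamma)_+=\zeta_rD_r$ and (15), and (c) is the Cauchy–Schwarz inequality. Furthermore,

$$
\sum_{i\le r}e_i\overset{(d)}{\le}1-ra-(L+1-r)\,p_{L+1}\overset{(e)}{\le}\frac{1-ra}{a}\,(a-p_{L+1}),
$$

where (d) uses that $p_{r+1},\dots,p_{L+1}$ are all at least $p_{L+1}$, and (e) uses $L+1>1/a$. Combining the two displays gives

$$
\frac{\alpha_p}{1-\alpha_p}=\frac{v_p}{u_p(a-p_{L+1})}\le\frac{1-ra}{aH_r^2}\le\frac{\alpha^*}{1-\alpha^*}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 4.9

Let $E_t=M_t-M_{t-1}$. The simplex has diameter $\sqrt2$, so $\|E_t\|^2\le2B^2$.

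We apply Theorem C.1 with $g_i=M_{t-1}\psi(p^{t,i})$, step size $\eta=1/(B^2R)$, and $f=f^t(x)$. Here $\|g_i\|\le B\|M_{t-1}\|$, and $\|f-p^{t,1}\|\le1$ because $p^{t,1}$ is uniform. Hence

$$
2\langle M_{t-1},E_t\rangle=\frac2R\sum_{i=1}^R\langle g_i,f^t(x)-p^{t,i}\rangle\le B^2+\frac{\|M_{t-1}\|^2}{R}.
$$

It follows that $\|M_t\|^2\le(1+1/R)\|M_{t-1}\|^2+3B^2$. Summing the geometric series gives $\|M_R\|^2\le3(e-1)B^2R\le9B^2R$.

Next, expanding the product shows that

$$
w_p(s)=\lambda_p\int_0^1\prod_{j\in s}\big(1-\mathbf 1\{b_j>\theta\}\big)\,d\theta=\sum_{J\subseteq s,\ |J|\le L}(-1)^{|J|}\psi_J(p).
$$

Larger sets $J$ do not contribute, because at most $L$ of the $b_j$ are nonzero. The sum has at most $(\ell+1)^L$ terms. By (10) and the Cauchy–Schwarz inequality, the left-hand side of the lemma equals

$$
\frac1R\sum_{J\subseteq s,\ |J|\le L}(-1)^{|J|}(M_R)_{y,J}\le\frac{(\ell+1)^{L/2}\|M_R\|}{R}\le\frac{3B(\ell+1)^{L/2}}{\sqrt R}.
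$$

Substituting $B=2^{L/2}\Lambda$ completes the proof. $\blacksquare$

### A.3 Proof of Theorem 4.4

**Decomposition.** Let $(X,Y,S)\sim\mathbb P$ be independent of the training procedure. Condition on the training procedure and on $(X,Y)$, and apply Lemma 4.3 (ii) to each forecast $p^{t,i}(X)$. Averaging over $(t,i)$ and taking expectations gives

$$
\mathbb P(Y\notin C(X))\le\alpha^*+\frac1{R^2}\sum_{t,i}\mathbb E\big[w_{p^{t,i}(X)}(S)\big(a-p^{t,i}_Y(X)\big)\big]=\alpha^*+T_1+T_2,
$$

where

$$
T_1=\frac1R\sum_t\mathbb E\big[W_t(X,S)\big(a-f^t_Y(X)\big)\big],\qquad T_2=\frac1{R^2}\sum_{t,i}\mathbb E\big[w_{p^{t,i}(X)}(S)\big(f^t_Y(X)-p^{t,i}_Y(X)\big)\big].
$$

**Term $T_1$.** Condition on the rounds before $t$, which fixes $W_t$. Let $z=\mathbb E[W_t(X,S)]/\Lambda$ be the probability of keeping an example. If $z=0$, the $t$-th summand vanishes.

Otherwise, given their number, the kept examples and their hidden labels are i.i.d. from the distribution with density $W_t/(\Lambda z)$ with respect to $\mathbb P$. The inequality in Lemma 4.3 (i) is linear in the weight function, so it also holds for the average $W_t(x,\cdot)$. This distribution is therefore $(\bar\gamma,0)$-admissible. After pruning, it is $(\gamma_0,\alpha_0)$-admissible. Its $(X,Y)$-marginal is unchanged by pruning and is absolutely continuous with respect to $\mathbb P_{XY}$.

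The $t$-th summand equals $\Lambda z$ times the expected difference between $a$ and the accuracy of $f^t$ under this marginal. If at least $m$ examples are kept, this expected difference is nonpositive by Definition 4.1. Otherwise, it is at most one. By Lemma B.1, the summand is at most

$$
\Lambda z\,\Pr\big(\mathrm{Bin}(n/R,z)<m\big)\le\Lambda mR/n.
$$

**Term $T_2$.** Lemma 4.9 applies to every realization, so $T_2\le3\Lambda(2\ell+2)^{L/2}/\sqrt R$. Adding the two bounds gives (8). $\blacksquare$

### A.4 Proof of Theorem 4.5

**Proof of (i).** We construct a learner that returns a fixed default prediction unless a test on its input fires. The test detects admissible distributions on which the default is too inaccurate. We then show that an extension cannot make it fire.

We may assume $\alpha^*>0$. Let $r$ attain the maximum in (5). Write $D=D_r$, $\zeta=\zeta_r$, $H=H_r$, and $h_i=\sqrt{q_i+\zeta q_{i+1}}$.

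All $h_i$ with $i\le r$ are positive. Otherwise $q_r=0$, that is, $(r-1)\gamma\ge1$. Then $r-1$ would have the same $D$, $\zeta$, and $H$, and hence a larger value in (5).

Fix $\pi\in(0,\alpha^*)$ with $\pi\ge\alpha^*-\varepsilon/2$. Small constants $\sigma,\tau>0$ are chosen in Step 2, and $a'=a+2\tau<1$. The default prediction $\bar f\in\Delta$ is

$$
\bar f_i=a+(1-ra)\frac{h_i}{H}\quad(i\le r),\qquad\bar f_j=0\quad(j>r).
$$

**Step 1: The distribution.** Let $X$ be uniform on $N$ points of $\mathcal X$, which we identify with $[N]$. Call the labels in $\mathcal U=[k]\setminus[r]$ *rare*. Each point $x$ independently receives a hidden state $\omega_x$. It consists of a type, a correct label $y$, and, for type 3, a companion label $z$. The candidate set is $\{y,J\}$, where $J$ is drawn afresh for each observation.

| Type | Probability | Hidden labels | Incorrect candidate $J$ |
|---|---|---|---|
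| 1 | $1-\pi-2\sigma$ | $y=i\in[r]$ with probability $h_i/H$ | uniform on $\mathcal U$ |
| 2 | $\pi$ | $y$ uniform on $\mathcal U$ | each $i\in[r]$ with probability $q_i$; otherwise uniform on $\mathcal U\setminus\{y\}$ |
| 3 | $\sigma$ | $(y,z)$ a uniform pair of distinct rare labels | each $i\in[r]$ with probability $q_{i+1}$; $z$ with probability $\gamma$; otherwise uniform on $\mathcal U\setminus\{y,z\}$ |
| 4 | $\sigma$ | $y$ uniform on $\mathcal U$ | uniform on $\mathcal U\setminus\{y\}$ |

These distributions are well defined, since $\sum_{i\le r}q_i\le1$ and $\gamma+\sum_{i\le r}q_{i+1}\le1$. As $q_i\le\gamma$ and $|\mathcal U|-2\ge1/\gamma$, every realization of the states gives a $(\gamma,0)$-admissible $\mathbb P$.

**Step 2: The score.** Let $\mu=a'(\pi\zeta+2\sigma/D)/\gamma_0$. For a state $\omega$ and any set $s'\subseteq\mathcal Y$, define

$$
g(\omega,s')=a'-\bar f_y-\frac\mu\sigma\mathbf 1\{\text{type 3}\}\big(\mathbf 1\{z\in s'\}-\gamma_0\big)-\frac{\mu\gamma}\sigma\mathbf 1\{\text{type 4}\}\big(\mathbf 1\{y\notin s'\}-\alpha_0\big). \tag{16}
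$$

Let $\omega$ be a random state and $S$ one candidate set drawn for it. We claim that, for small $\sigma$ and $\tau$,

$$
\mathbb E[g(\omega,s')\mathbf 1\{S=s\}]\le0\qquad\text{for all }s,s'\subseteq\mathcal Y. \tag{17}
$$

Only two kinds of sets $s$ occur.

*Case 1: $s$ consists of two rare labels.* Let $\kappa=|s\cap s'|/2$ and $\rho=1-\sum_{i\le r}q_{i+1}$. After multiplication by $\binom{|\mathcal U|}2$, the joint probabilities of $S=s$ with types 2, 3, and 4 are $\pi(1-r\gamma)_+$, $\sigma\rho$, and $\sigma$.

Within type 3, the event $J=z$ contributes $\sigma\gamma$, and on this event $z$ is uniform on $s$. Within type 4, $y$ is uniform on $s$. Therefore

$$
\begin{aligned}
\tbinom{|\mathcal U|}2\,\mathbb E[g(\omega,s')\mathbf 1\{S=s\}]
&\le a'\big(\pi(1-r\gamma)_++2\sigma\big)-\mu(\gamma\kappa-\gamma_0\rho)-\mu\gamma(1-\kappa-\alpha_0)\\
&\overset{(a)}{=}a'(\pi\zeta D+2\sigma)-\mu\gamma_0D\overset{(b)}{=}0.
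\end{aligned}
$$

In (a), the terms with $\kappa$ cancel, and $\gamma(1-\alpha_0)-\gamma_0\rho=\gamma_0(\gamma/\bar\gamma-\rho)=\gamma_0D$. Equality (b) is the definition of $\mu$.

*Case 2: $s=\{i,j\}$ with $i\in[r]$ and $j\in\mathcal U$.* After multiplication by $|\mathcal U|$, the joint probabilities of $S=s$ with types 1, 2, and 3 are $(1-\pi-2\sigma)h_i/H$, $\pi q_i$, and $\sigma q_{i+1}$. On type 3, we have $g\le a'+\mu\gamma_0/\sigma$. Inserting $\mu$ and using $a',q_{i+1}\le1$ gives

$$
|\mathcal U|\,\mathbb E[g(\omega,s')\mathbf 1\{S=s\}]\le-(1-\pi-2\sigma)\frac{h_i}H(\bar f_i-a')+a'\pi h_i^2+\sigma\Big(1+\frac2D\Big).
$$

As $\sigma,\tau\to0$, the right-hand side tends to

$$
h_i^2\Big(a\pi-(1-\pi)\frac{1-ra}{H^2}\Big),
$$

which is negative because $\pi<\alpha^*$. We fix $\sigma$ and $\tau$ so that the right-hand side is negative for all $i\le r$. This proves (17). Let $G=\max|g|$.

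**Step 3: The base learner.** Fix an integer $K$. Given an input $(x'_i,s'_i)_{i\le m}$, call a point of $[N]$ *heavy* if it occurs more than $K$ times, and *light* otherwise. Examples outside $[N]$ are ignored. Compute

$$
\hat g=\frac1m\sum_{i:\ x'_i\text{ light}}g(\omega_{x'_i},s'_i).
$$

At a heavy point, the learner $A$ predicts the label occurring most often in the submitted sets of that point, breaking ties by index. At light points, it predicts $\bar f$ if $\hat g\le\tau$, and the correct label if $\hat g>\tau$. Outside $[N]$, it predicts $\bar f$.

We verify Definition 4.1 for every realization of the states. Let $\mathbb P'$ be as in that definition. Its instance marginal $\nu$ is supported on $[N]$, and its labels are the hidden labels $y_x$. Let $\hat\nu$ be the empirical distribution of the input instances, and put $\phi(x)=a'-\bar f_{y_x}\in[-1,1]$. By admissibility, both penalties in (16) have nonpositive conditional mean, so

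$$
\mathbb E'[g(\omega_X,S)\mid X=x]\ge\phi(x). \tag{18}
$$

Let $\delta_1$ be the $\nu$-mass of the heavy points that $A$ mislabels. Given the input instances, Theorem C.2 applies to the differences $\mathbf 1\{y_x\in s'_i\}-\mathbf 1\{j\in s'_i\}$ at a heavy point $x$, for each $j\ne y_x$. Their means are at least $1-\alpha_0-\gamma_0>0$. A union bound over $j$ gives

$$
\mathbb E\delta_1\le k\exp\big(-K(1-\alpha_0-\gamma_0)^2/2\big).
$$

Next, let $\delta_2=\sum_{x\text{ light}}\nu(x)\phi(x)-\hat g$, which we write as

$$
\delta_2=\sum_x(\nu-\hat\nu)(x)\phi(x)-\sum_{x\text{ heavy}}(\nu-\hat\nu)(x)\phi(x)+\frac1m\sum_{i:\ x'_i\text{ light}}\big(\phi(x'_i)-g(\omega_{x'_i},s'_i)\big).
$$

We bound the three terms separately.

- The first is centered and has standard deviation at most $m^{-1/2}$.
- There are at most $m/K$ heavy points, so the second is at most $\sqrt{m/K}\,\|\nu-\hat\nu\|$ in absolute value. Since $\mathbb E\|\nu-\hat\nu\|^2\le1/m$, its expected absolute value is at most $K^{-1/2}$.
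- Given the instances, the third has nonpositive mean by (18) and standard deviation at most $Gm^{-1/2}$.

Hence $\mathbb E(\delta_2)_+\le(1+G)m^{-1/2}+K^{-1/2}$.

If $\hat g>\tau$, the accuracy is $1-\delta_1$. If $\hat g\le\tau$, it is

$$
\nu(\text{heavy})-\delta_1+\sum_{x\text{ light}}\nu(x)\big(a'-\phi(x)\big)\ge a'-\tau-\delta_1-\delta_2.
$$

In both cases, it is at least $a+\tau-\delta_1-(\delta_2)_+$. Choose $K$ and $m_0$ so that $\mathbb E\delta_1+\mathbb E(\delta_2)_+\le\tau$ for $m\ge m_0$. Then $A$ is an $(a,\gamma_0,\alpha_0)$-learner. These choices do not depend on $N$.

**Step 4: The test does not fire.** Let $A_0$ be the version of $A$ that always predicts $\bar f$ at light points. It does not depend on the hidden states. Run the extension with $A_0$.

The $n$ training instances and the test instance are distinct with probability at least $1-(n+1)^2/N$. On this event, condition on the instances, the training candidate sets, and the extension's randomness. This fixes all submitted inputs and the output $C(X)$. The states remain independent. Each follows either its prior or its posterior given one candidate set. By (17), summed over $s$ in the case of the prior, $g(\omega_x,s')$ has nonpositive conditional mean for all $x$ and $s'$.

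Consider one submitted input, and let $n_x\le K$ be the multiplicity of a light point $x$. Then $m\hat g$ is a sum of independent variables, one for each light point, with nonpositive means and absolute values at most $Gn_x$. Since $\sum_xn_x^2\le Km$, Theorem C.2 gives

$$
\Pr(\hat g>\tau)\le e^{-2cm},\qquad c:=\frac{\tau^2}{4G^2K}.
$$

The runs with $A$ and $A_0$ agree until some input has $\hat g>\tau$. By a union bound over at most $e^{cm}$ calls, they agree throughout with conditional probability at least $1-e^{-cm}$.

**Step 5: Conclusion.** Define

$$
V=\mathbf 1\{Y\notin C(X)\}+\min\Big\{1,\frac{|C(X)|}{k-L}\Big\}\in[0,2].
$$

In the run with $A_0$, under the conditioning of Step 4, the test label follows its prior. Each rare label has probability at least $\pi/|\mathcal U|$, and $|\mathcal U|\ge k-L$. Writing $\chi$ for the minimum in $V$, the conditional mean of $V$ is at least $\pi(1-\chi)+\chi\ge\pi$.

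In the run with $A$, it follows that

$$
\mathbb EV\ge\pi-(n+1)^2/N-2e^{-cm}.
$$

Enlarge $m_0$ and choose $N$ so that this is at least $\alpha^*-\varepsilon$. The expectation includes the random states, so some fixed realization of them satisfies the same bound. This proves (i).

**Proof of (ii).** Give each of the $N$ points an independent uniform label from $[L]$, and let $S=\{Y\}$. The learner that always predicts the uniform distribution on $[L]$ has accuracy $1/L>a$ and reveals nothing.

Unless the test instance occurs in $\mathcal D$, its label is uniform on $[L]$ and independent of $C(X)$. Thus, on average over the labels,

$$
\mathbb P(Y\notin C(X))+\mathbb E|C(X)|/L\ge1-n/N.
$$

Take $N\ge n/\varepsilon$ and fix a labeling that attains at least this average.

**Proof of (iii).** Repeat the proof of (i) with $\bar\gamma$ replaced by $\gamma_0$, and omit the type-4 penalty from (16).

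On the event in Step 4, a non-pruning extension submits only observed instances, with supersets of their observed candidate sets. We therefore need (17) only for $s'\supseteq s$. In Case 1, this means $\kappa=1$. The bound becomes $a'(\pi\zeta D+2\sigma)-\mu(\gamma-\gamma_0\rho)$, which is zero because now $\gamma-\gamma_0\rho=\gamma_0D$. Case 2 is unchanged.

Inequality (18) still holds for every $(\gamma_0,\alpha_0)$-admissible $\mathbb P'$, so Step 3 again yields an $(a,\gamma_0,\alpha_0)$-learner. Steps 4 and 5 apply as before. $\blacksquare$

### A.5 Proofs of Corollaries 4.6 and 4.7 and Remark 4.8

**Corollary 4.6.** Every term in (5) is positive, and $D_r$ is nondecreasing in $r$. Hence $\alpha^*=0$ if and only if

$$
\min\{1-\gamma,L\gamma\}\le1-\gamma/\bar\gamma.
$$

Since $\bar\gamma<1$, we have $1-\gamma>1-\gamma/\bar\gamma$. The condition thus reduces to $L\gamma\le1-\gamma/\bar\gamma$, which is (1). For $\gamma_0=\gamma$, it reads $\alpha_0\ge L\gamma$.

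To evaluate $\alpha^*(a,\gamma,\gamma)$, note that $\bar\gamma=\gamma$ gives $D_r=\sum_{i\le r}q_{i+1}>0$. Therefore

$$
H_r^2\ge\sum_{i\le r}(q_i+\zeta_rq_{i+1})=\min\{1,r\gamma\}+(1-r\gamma)_+=1,
$$

with equality for $r=1$. The maximum in (5) is $(1-a)/a$, so $\alpha^*(a,\gamma,\gamma)=1-a$. $\blacksquare$

**Corollary 4.7.** We may assume $\xi<1/2$, so that $L=1$. Choose $\gamma_0=1-\varepsilon(1-\gamma)^2/4$, which is at least $\max\{\gamma,1/2\}$. If $D_1\le0$, then $\alpha^*=0$. Otherwise, $D_1\le\gamma(1-\gamma_0)/\gamma_0$ and $q_2\ge\gamma(1-\gamma)$ give

$$
\alpha^*\le\frac1{H_1^2}\le\frac{D_1}{(1-\gamma)q_2}\le\frac{1-\gamma_0}{\gamma_0(1-\gamma)^2}\le\frac\varepsilon2.
$$

Moreover, $\Lambda=2/((1-\gamma_0)\xi)$ is polynomial in $1/\varepsilon$ and $1/(1-\gamma)$. The claim follows from (11) with $\ell=k$ and $\varepsilon/2$ in place of $\varepsilon$. $\blacksquare$

**Remark 4.8.** With $v_p=0$, we have $w_p(s)=\lambda_p\mathbf 1\{s\cap I=\emptyset\}$, where $I=\{j:p_j>a\}$ and $|I|\le L$. The stated choices give $\lambda_p\le\Lambda$.

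If $y\in I$, then $w_p(S)=0$. If $y\notin I$, independence gives $\mathbb E_Q[w_p(S)]\ge\lambda_p(1-\gamma)^L=\lambda_pu_p$, and conditioning on $S\cap I=\emptyset$ does not increase the probability of any incorrect label. Hence Lemma 4.3 (i) holds, and Step 3 of Section A.1 proves (ii) with $\alpha^*$ replaced by zero. Sections A.2 and A.3 apply unchanged. $\blacksquare$

## B Auxiliary Results

**Lemma B.1.** *For $z\in[0,1]$ and $n,m\in\mathbb N$, we have $z\Pr(\mathrm{Bin}(n,z)<m)\le m/(n+1)$.*

*Proof.* For every integer $i\ge0$,

$$
z\Pr(\mathrm{Bin}(n,z)=i)=\frac{i+1}{n+1}\Pr(\mathrm{Bin}(n+1,z)=i+1).
$$

Sum over $i<m$ and use $i+1\le m$. $\blacksquare$

## C External Results

**Theorem C.1 (Online gradient bound; Zinkevich, 2003).** *Let $p^1\in\Delta$, $\eta>0$, and $p^{i+1}=\Pi(p^i+\eta g_i)$ for arbitrary $g_1,\dots,g_R\in\mathbb R^k$. Then, for every $f\in\Delta$,*

$$
\sum_{i=1}^R\langle g_i,f-p^i\rangle\le\frac{\|f-p^1\|^2}{2\eta}+\frac\eta2\sum_{i=1}^R\|g_i\|^2.
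$$

**Theorem C.2 (Hoeffding, 1963).** *Let $Z_1,\dots,Z_n$ be independent with $|Z_i|\le c_i$. Then, for every $t>0$,*

$$
\Pr\Big(\sum_{i=1}^n(Z_i-\mathbb EZ_i)\ge t\Big)\le\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).
$$
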